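# The Price of Optimal Density in the Hardcore Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Casacuberta, Gopalan, Kanade and Reingold used calibration and weighted multiaccuracy to show that a $\delta$-hard function has an $\epsilon$-hardcore measure of density essentially $2\delta$, at a cost of $O(1/(\epsilon\delta)^2)$ oracle gates. We determine how far the cost and the density can be improved, by any proof.

For $\delta\le 1/20$, optimal density is free. At every density in $(0,2\delta]$, the cost is *exactly* the number of independent votes of advantage $\epsilon$ that a majority needs to reach error $\delta$.

For harder functions, optimal density has a price. If $\theta=1-2\delta$, then density $1-R\theta$ costs
$$\Theta\left(\frac{\theta^2}{\epsilon^2}\cdot\frac{\log(2/\theta)}{\log(2R)}\right).$$
Thus Holenstein's density $2\delta$ is more expensive than Impagliazzo's density $\delta$ by an unbounded factor.

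Finally, for small $\epsilon$ and $\delta$, the larger density $2\delta/(1-2\epsilon+\eta)$ costs $\Theta(\log(1/\delta)/(\epsilon\eta))$, and no finite cost suffices at $\eta=0$. The last two results also hold, unconditionally, for the loss in Boolean circuit size.

## 1 Introduction

The hardcore lemma turns mild hardness against a large class into strong hardness against a smaller one. Suppose that every small circuit with $q$ oracle gates from a class $\mathcal C$ errs on a $\delta$ fraction of the inputs of $g$. Then there is a dense measure on which no member of $\mathcal C$ predicts $g$ with probability above $1/2+\epsilon$. Impagliazzo [Imp95] obtained density $\delta$, and Holenstein [Hol05] obtained $2\delta$, which is usually called optimal.

A recent line of work derives the lemma from multigroup fairness. Multiaccuracy gives density $\delta$ [TTV09], and multicalibration gives $2\delta$ with many more gates [CDV24]. Casacuberta, Gopalan, Kanade and Reingold [CGKR25] showed that global calibration, added to weighted multiaccuracy, gives density arbitrarily close to $2\delta$ with the $O(1/(\epsilon\delta)^2)$ gates of [TTV09]. Within their framework, the extra density costs essentially nothing.

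We ask whether this is true of the hardcore lemma itself. What is the least possible cost of each density? The answer has three parts.

- **Density is often exactly free.** Density $\delta$ needs not one gate more than an arbitrarily small positive density. The same holds for density $2\delta$ when $\delta\le1/20$.
- **Optimal density is not always free.** As $\delta\to1/2$, density $2\delta$ costs a factor $\Theta(\log\frac1{1-2\delta})$ more than density $\delta$. We determine the whole trade-off between the two.
- **Density $2\delta$ can be exceeded.** The true ceiling is $2\delta/(1-2\epsilon)$. It cannot be reached, and the cost of approaching it is inversely proportional to the distance from it.

**Earlier upper bounds.** Boosting gives $O(\log(1/\delta)/\epsilon^2)$ gates [KS03], and this bound is also available at density $2\delta$ [BHK09, VZ13]. See [GPT26] for a recent statement and a treatment through convex duality. Freund [Fre95] showed that the majority bound governs boosting when the weak learner must succeed on *every* distribution. Our first result shows that, for the existence statement, the same number suffices when only dense distributions are allowed. Our upper bounds use Nisan's minimax argument (see [Imp95]), Holenstein's clipped linear rule, and the measure $\mu_{\mathsf{Max}}$ of [CGKR25].

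**Earlier lower bounds.** Lu, Tsai and Wu [LTW11] proved an $\Omega(\log(1/\delta)/\epsilon^2)$ bound for strongly black-box proofs. Blanc, Hayderi, Koch and Tan [BHKT24] proved an unconditional $\Omega(1/\epsilon^2)$ loss in circuit size for constant $\delta$. Kumar [Kum25] extended this to almost all circuit sizes and to arbitrary hardcore distributions. To our knowledge, no earlier lower bound separates two achievable densities, even for black-box proofs.

## 2 Overview of our Results

Boolean functions take values in $\{\pm1\}$. Fix a distribution $\mathcal D$ on $\mathcal X=\{0,1\}^n$. A function $g$ is *$\delta$-hard* for a class if every member of the class errs with probability at least $\delta$. A *measure* is a map $\mu:\mathcal X\to[0,1]$, and its *density* is $\mathbf E_{\mathcal D}[\mu]$. It is *$\epsilon$-hardcore* for $\mathcal C$ if
$$\mathbf E[\mu gc]\le2\epsilon\,\mathbf E[\mu]\qquad\text{for all }c\in\mathcal C.$$
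As in [CGKR25], $\mathcal C_{t,q}$ consists of the circuits of size at most $t$ with at most $q$ oracle gates from $\mathcal C$. These gates may be applied to arbitrary inputs.

For $\epsilon,\delta\in(0,1/2)$ and $\rho\in(0,1]$, we study two costs.

- $\mathsf{Gates}(\epsilon,\delta,\rho)$ is the least $q$ for which some polynomial $t(n)$ makes the following true. For all $n,\mathcal D,\mathcal C$, every function that is $\delta$-hard for $\mathcal C_{t(n),q}$ has an $\epsilon$-hardcore measure of density $\rho$ for $\mathcal C$.
- $\mathsf{Size}(\epsilon,\delta,\rho)$ is the infimum of the $L$ for which the following holds for all large $s$. For all $n,\mathcal D$, every function that is $\delta$-hard for fan-in-two circuits of size $Ls$ has an $\epsilon$-hardcore measure of density $\rho$ for circuits of size $s$.

Both are nondecreasing in $\rho$, since a measure can be scaled down. Neither restricts the method of proof.

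### 2.1 When Density is Free

Let $q_{\mathsf{maj}}(\epsilon,\delta)$ be the least $q$ such that the majority of $q$ independent votes, each correct with probability $1/2+\epsilon$, errs with probability at most $\delta$. Ties are broken at random, so this number is odd.

**Theorem 2.1.** *If $0<\rho\le\delta$, or if $\delta\le1/20$ and $0<\rho\le2\delta$, then*
$$\mathsf{Gates}(\epsilon,\delta,\rho)=q_{\mathsf{maj}}(\epsilon,\delta).$$

For $\delta\le1/20$, a single gate therefore takes the guaranteed density from $0$ to at least $2\delta$.

### 2.2 When Optimal Density Has a Price

We have not optimized the constant $1/20$. The next theorem shows that it cannot be replaced by $1/2$.

**Theorem 2.2.** *Let $1/20\le\delta<1/2$, $\theta=1-2\delta$, $\epsilon\le\theta/40$ and $1\le R<1/\theta$. At density $\rho=1-R\theta$, both $\mathsf{Gates}$ and $\mathsf{Size}$ are*
$$\Theta\left(\frac{\theta^2}{\epsilon^2}\cdot\frac{\log(2/\theta)}{\log(2R)}\right),$$
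*with absolute implied constants.*

In particular, density $\delta$ costs $\Theta(\theta^2/\epsilon^2)$, whereas density $2\delta$ costs $\Theta(\theta^2\log(2/\theta)/\epsilon^2)$.

To see the idea of the lower bound, suppose a random member of $\mathcal C$ has correlation $r$ with $g$ on a $\theta/4$ fraction of inputs, and none elsewhere. Then $g$ is hard, but a hardcore measure can simply discard those inputs. We replace the one large correlation by many small ones, weighted as in Lagrange extrapolation. Negative weights become negative correlations. A circuit with few gates performs about as poorly as before, but there is no longer a small set worth discarding.

### 2.3 Densities Beyond $2\delta$

**Theorem 2.3.** *Let $\epsilon,\delta\le1/200$ and $0<\eta\le\epsilon/2$. At density $\rho=2\delta/(1-2\epsilon+\eta)$, both $\mathsf{Gates}$ and $\mathsf{Size}$ are*
$$\Theta\left(\frac{\log(1/\delta)}{\epsilon\eta}\right).$$
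*Consequently, both are infinite when $\rho\ge2\delta/(1-2\epsilon)$.*

**From gates to circuits.** The lifting theorem of [BHKT24] loses a constant factor in the error, which would erase the effects in Theorems 2.2 and 2.3. We prove a lifting lemma that preserves the error up to $o(1)$. Our examples for $\mathsf{Gates}$ use the uniform distribution. Our examples for $\mathsf{Size}$ use non-uniform distributions, which the hardcore lemma of [CGKR25] allows.

## 3 Notation & Preliminaries

Throughout, $\gamma=2\epsilon$ and $\theta=1-2\delta$. We write $x_+=\max(x,0)$, and $\operatorname{clip}$ for truncation to $[-1,1]$.

**Margin distributions.** A *margin distribution* $\pi$ is a finitely supported distribution of a number $m\in[-1,1]$. Let $\mathsf{low}_\rho(\pi)$ be the mean of its lowest $\rho$ mass. Equivalently, $\rho\,\mathsf{low}_\rho(\pi)$ is the minimum of $\mathbf E[\mu m]$ over $[0,1]$-valued random variables $\mu$ of mean $\rho$. The function $\mathsf{low}_\rho$ is nondecreasing in $\rho$.

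We always write $\phi$ for the least number with $\Pr[m\le\phi]\ge\rho$. If $\mathsf{low}_\rho(\pi)>\gamma$, then $\phi>\gamma$ and
$$\mathbf E(\phi-m)_+=\rho\,(\phi-\mathsf{low}_\rho(\pi))<\rho(\phi-\gamma).\tag{1}$$

**The coin game.** Draw a uniform sign $y$ and, independently, $m\sim\pi$. Given these, draw independent signs $\xi_1,\xi_2,\dots$ of mean $ym$. A *$q$-rule* is a randomized procedure that guesses $y$ from $\xi_1,\dots,\xi_q$. Let $\mathsf{err}_q(\pi)$ be the least error of a $q$-rule. By symmetry, it is attained by a rule whose expected guess is $h(Z)$, where $h$ is odd and $Z$ is the average of the coins.

For any rule, set $P(m)=\mathbf E[y\cdot\text{guess}\mid m]$ and $\psi=(1-P)/2$. Then $P$ is odd, and the error of the rule is $\mathbf E\,\psi(m)$. We write $\mathbf E_m$ for expectation given $y=1$ and margin $m$.

**Soft rules.** The following relaxation adapts the soft juntas of [BHKT24]. A *soft rule of budget $q$* specifies finitely many independent random variables $v_i\in[-1,1]$, independent of $(y,m)$, with $\sum_i\mathbf Ev_i^2\le q$. It guesses $y$ from $v$ and from conditionally independent signs $b_i$ of mean $ymv_i$. Let $\mathsf{serr}_q(\pi)$ be the infimum of the error of such rules. The budget may be any positive real, and $\mathsf{serr}_q\le\mathsf{err}_{\lfloor q\rfloor}$.

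For a soft rule, $P(m)=\mathbf E_m[h]$, where $h(v,b)\in[-1,1]$ is the part of the expected guess that is odd in $b$. For $|m|<1$ and any function $H(v,b)$, a change of measure gives
$$\mathbf E_{m+t}[H]=\mathbf E_m\Big[H\prod_i(1+tu_i)\Big],\qquad u_i=\frac{v_ib_i}{1+mv_ib_i}.\tag{2}$$
Under $\mathbf E_m$, the $u_i$ are independent, have mean zero, and satisfy $\sum_i\mathbf E_mu_i^2\le q/(1-m^2)$.

Two lemmas reduce our theorems to the coin game. The first is Nisan's argument.

**Lemma 3.1.** *If every $\pi$ with $\mathsf{low}_\rho(\pi)>\gamma$ has $\mathsf{err}_q(\pi)<\delta$, then $\mathsf{Gates}(\epsilon,\delta,\rho)$ and $\mathsf{Size}(\epsilon,\delta,\rho)$ are at most $q$.*

*Proof.* Suppose no measure of density $\rho$ is $\epsilon$-hardcore. By the minimax theorem, there is a distribution $\nu$ on $\mathcal C$ such that $m(x)=g(x)\mathbf E_{c\sim\nu}c(x)$ satisfies $\mathbf E[\mu m]>\gamma\rho$ for every such measure. So the law $\pi$ of $m(x)$ has $\mathsf{low}_\rho(\pi)>\gamma$.

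Draw $c_1,\dots,c_q$ independently from $\nu$, and apply the optimal odd rule to their values. The error at $x$ is $\psi(m(x))$, so the average error is below $\delta$. Fixing the randomness gives a symmetric function of $q$ members of $\mathcal C$ with error below $\delta$. It needs only $O(q)$ further gates. ∎

**Lemma 3.2.** *There is an absolute constant $c_0>0$ such that the following holds whenever $\mathsf{low}_\rho(\pi)>\gamma$.*

1. *If $\mathsf{err}_q(\pi)>\delta$, then $\mathsf{Gates}(\epsilon,\delta,\rho)>q$.*
2. *If $\mathsf{serr}_q(\pi)>\delta$, then $\mathsf{Size}(\epsilon,\delta,\rho)\ge c_0q$.*

We prove Lemma 3.2 in Section 7.

## 4 The Exact Number of Gates

We use two rules: majority, where $h=\operatorname{sign}$ and $q$ is odd, and the clipped rule $h(Z)=\operatorname{clip}(Z/u)$ with $u>0$.

**Lemma 4.1.** *For either rule, let $w>0$ satisfy $P'\le1/w$. For the clipped rule, $w=u$ is a valid choice. If $\mathsf{low}_\rho(\pi)>\gamma$, the error of the rule is less than*
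$$\psi(\phi)+\rho\,\frac{\phi-\gamma}{\phi+w}.$$

*Proof.* If $S$ is the sum of $q-1$ coins, then
$$P'(m)=\frac q2\,\mathbf E_m\Big[h\Big(\frac{S+1}q\Big)-h\Big(\frac{S-1}q\Big)\Big].$$
This is at most $1/u$ for the clipped rule. For both rules, the bracket is a nonnegative, nonincreasing function of $|S|$.

For $0\le m<1$, the probability that $|S|=j$ is proportional to $\Pr_0[|S|=j]\cosh(j\operatorname{artanh}m)$. This family has monotone likelihood ratios, so $|S|$ increases stochastically with $m$. Hence $\psi$ is nonincreasing on $[-1,1]$ and convex on $[0,1]$.

Consider the line $\ell(m)=\psi(\phi)+(\phi-m)/(\phi+w)$. We have $\ell(0)\ge1/2$. This is clear if $\phi\ge w$, and otherwise it follows from $\psi(\phi)\ge1/2-\phi/(2w)$. By convexity, $\psi\le\ell$ on $[0,\phi]$. Also $\ell(-w)\ge1$, so for $m\le0$,
$$\psi(m)\le\min\Big(1,\ \frac12+\frac{|m|}{2w}\Big)\le\ell(m).$$
Thus $\psi(m)\le\psi(\phi)+(\phi-m)_+/(\phi+w)$ for every $m$. Take expectations and use (1). ∎

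*Proof of Theorem 2.1.* For the lower bound, let $q=q_{\mathsf{maj}}-1$, and let $\pi$ be a point mass slightly above $\gamma$. Majority is the optimal rule, and by continuity its error exceeds $\delta$. Lemma 3.2 applies for every $\rho>0$.

For the upper bound, let $q=q_{\mathsf{maj}}$, let $\rho\in\{\delta,2\delta\}$, and suppose $\mathsf{low}_\rho(\pi)>\gamma$. By Lemma 3.1, it suffices to find a rule with error below $\delta$.

Let $B$ be the function $\psi$ of majority. Decreasing $\gamma$ if necessary, assume $B(\gamma)=\delta$. We have
$$f(m):=-B'(m)=\frac{(1-m^2)^{(q-1)/2}}{2w},\qquad \frac1w=\frac{q}{2^{q-1}}\binom{q-1}{(q-1)/2}.$$
Wallis's inequality gives $w\sqrt q\le1.26$.

Since $f$ is log-concave, the hazard rate $f/B$ is nondecreasing. It equals $1/w$ at $0$, and its integral over $[0,\gamma]$ is $\ln\frac1{2\delta}$. Therefore
$$(\gamma+w)\frac{f(\gamma)}{B(\gamma)}\ge1+\ln\frac1{2\delta}.$$
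Put $\alpha=(\phi-\gamma)/(\gamma+w)$. By Lemma 4.1, majority has error less than
$$\delta\exp\Big(-\alpha\Big(1+\ln\frac1{2\delta}\Big)\Big)+\rho\,\frac\alpha{1+\alpha}.\tag{3}$$

**Density $\delta$.** Expression (3) is at most $\delta$, because $e^{-\alpha}\le1/(1+\alpha)$.

**Density $2\delta$, with $\alpha\le0.9$.** Now $\delta\le1/20$, so $1+\ln\frac1{2\delta}>3.3$. By convexity and $\ln19<2.97$, we have $\ln\frac{1+\alpha}{1-\alpha}\le3.3\alpha$ on $[0,0.9]$. Again (3) is at most $\delta$.

**Density $2\delta$, with $\alpha>0.9$.** Here $\phi>1.9\gamma+0.9w$, so $\gamma<1/1.9$. Use the clipped rule with $\tau=1.5\gamma$ and $u=\phi-\tau>0.4\gamma+0.9w$. It satisfies $\psi(\phi)\le\mathbf E_\phi(u-Z)_+/(2u)$. By Lemma 4.1, it is enough to show
$$\Big(1+\frac\tau{2u}\Big)\,\mathbf E_\phi(u-Z)_+\le\frac{\delta\gamma}2.\tag{4}$$

This is trivial if $\phi=1$. Otherwise, take $\lambda=q(\operatorname{artanh}\phi-\operatorname{artanh}u)\ge q\tau$, the optimal Chernoff parameter. Since $x_+\le e^{\lambda x}/(e\lambda)$,
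$$\mathbf E_\phi(u-Z)_+\le\frac1{e\lambda}\exp\Big(-q\int_u^\phi\frac{t-u}{1-t^2}\,dt\Big)\le\frac{(1-\tau^2)^{q/2}}{eq\tau}.\tag{5}$$

Next we bound $a=\gamma\sqrt q$ from below. The function $f$ is the density of one coordinate of a uniform unit vector in $\mathbb R^{q+2}$. Let $G$ be a standard Gaussian, and let $\chi$ be the norm of an independent standard Gaussian vector in $\mathbb R^{q+1}$. By Jensen's inequality,
$$\frac1{20}\ge\delta=\Pr\Big[G>\frac{\gamma\chi}{\sqrt{1-\gamma^2}}\Big]\ge\Pr\Big[G>\gamma\sqrt{\frac{q+1}{1-\gamma^2}}\Big].$$
As $\Pr[G>\sqrt{2.7}]>1/20$, we get $a^2\ge2.7-3.7\gamma^2>1.67$. Hence $a>1.29$ and $(q-2)\gamma^2>1$.

The last inequality implies that $f$, extended by zero beyond $1$, is convex on $[\gamma,\infty)$. So
$$\delta\ge\int_\gamma^{2\gamma}f\ge\gamma f(\tau)\ge\frac\gamma{2w}(1-\tau^2)^{q/2}.$$
Combine this with (5), and write $\omega=w\sqrt q$. The left side of (4), divided by the right side, is at most
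$$\frac8{3e\,a^3}\Big(\omega+\frac{1.5a\omega}{0.8a+1.8\omega}\Big).$$
This increases with $\omega$ and decreases with $a$. At $\omega=1.26$ and $a=1.29$, the parenthesis is below $2$ and $a^3>2.1$. So the ratio is below $1$, which proves (4). ∎

## 5 The Trade-off Between Density and Cost

### 5.1 A Lower Bound by Extrapolation

The construction is a relative of the moment-matching priors used in statistical lower bounds [LNS99]. It rests on the smoothness of $P$.

**Lemma 5.1.** *For a soft rule of budget $q$, all $j\ge1$ and $|m|\le1/2$, we have $|P^{(j)}(m)|/j!\le(4q/j)^{j/2}$.*

*Proof.* By (2), $P^{(j)}(m)/j!=\mathbf E_m\big[h\sum_{|I|=j}\prod_{i\in I}u_i\big]$. The products are orthogonal, so the sum has second moment at most $(4q/3)^j/j!\le(4q/j)^j$. Apply Cauchy–Schwarz. ∎

*Proof of the lower bound in Theorem 2.2.* Set
$$k=\Big\lfloor\frac{\ln(4/\theta)}{\ln(16eR)}\Big\rfloor,\qquad q=\max(k,1)\Big(\frac\theta{20\gamma}\Big)^2.$$
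This $q$ has the claimed order. We construct $\pi$ with $\mathsf{low}_\rho(\pi)>\gamma$ such that $\mathbf E\,P(m)\le\theta/2$ for every soft rule of budget $q$. Then $\mathsf{serr}_q(\pi)\ge\delta+\theta/4$, and Lemma 3.2 gives both lower bounds.

If $k=0$, take the point mass at $2\gamma$. Lemma 5.1 and $P(0)=0$ give $P(2\gamma)\le4\gamma\sqrt q=\theta/5$.

If $k\ge1$, put
$$r=\frac12\sqrt{k/q}=\frac{10\gamma}\theta\le\frac12,\qquad a=\frac r{8R},\qquad m_j=\frac{ja}k\quad(0\le j\le k).$$
Let $\ell_j$ be the value at $r$ of the $j$th Lagrange basis polynomial for these nodes. Then $\sum_j\ell_jm_j=r$, and
$$\sum_j|\ell_j|\le\sum_j\frac{(rk/a)^k}{j!\,(k-j)!}\le\Big(\frac{2er}a\Big)^k=(16eR)^k\le\frac4\theta.$$
We may therefore define $\pi$ by placing mass $\theta|\ell_j|/4$ at $\operatorname{sign}(\ell_j)m_j$ for each $j$, and the remaining mass at $0$.

The mean of $\pi$ is $\theta r/4$, and no margin exceeds $a$. Removing the top $R\theta$ mass leaves
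$$\rho\,\mathsf{low}_\rho(\pi)\ge\frac{\theta r}4-R\theta a=\frac{\theta r}8>\gamma.$$

By the remainder formula for interpolation and Lemma 5.1,
$$\Big|P(r)-\sum_j\ell_jP(m_j)\Big|\le\Big(\frac{4qr^2}{k+1}\Big)^{(k+1)/2}\le1.$$
Since $P$ is odd and $|P|\le1$, we conclude that $\mathbf E\,P(m)=\frac\theta4\sum_j\ell_jP(m_j)\le\theta/2$. ∎

### 5.2 Optimal Density from Calibration

At density $2\delta$, the matching upper bound comes from the measure $\mu_{\mathsf{Max}}$ of [CGKR25], applied to a calibrated predictor built from random gates.

**Lemma 5.2.** *If $\mathsf{err}_q(\pi)\ge\delta$, then $2\delta\,\mathsf{low}_{2\delta}(\pi)\le\theta\sqrt{2\ln(1/\theta)/q}$.*

*Proof.* Let $p=\Pr[y=1\mid Z]$ and
$$\mu_{\mathsf{Max}}=\frac{|\mathbf 1[y=1]-p|}{\max(p,1-p)}.$$
Then $\mathbf E[\mu_{\mathsf{Max}}\,y\mid Z]=0$ and $\mathbf E\mu_{\mathsf{Max}}=2\mathbf E\min(p,1-p)\ge2\delta$. Scale it down to a variable $\mu$ of mean $2\delta$.

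The variable $W=yZ-m$ has mean zero, and $\mathbf Ee^{\lambda W}\le e^{\lambda^2/(2q)}$ by Hoeffding's lemma. Since $\mathbf E[\mu yZ]=0$,
$$2\delta\,\mathsf{low}_{2\delta}(\pi)\le\mathbf E[\mu m]=\mathbf E[(1-\mu)W].$$
The weight $1-\mu$ lies in $[0,1]$ and has mean $\theta$. So Jensen's inequality gives
$$\exp\big(\lambda\,\mathbf E[(1-\mu)W]/\theta\big)\le e^{\lambda^2/(2q)}/\theta.$$
Take $\lambda=\sqrt{2q\ln(1/\theta)}$. ∎

### 5.3 A Nearly Linear Rule

For smaller densities, we need a rule that is steep and extremely close to linear near zero. Realizing a given function of a coin's bias is a Bernoulli factory problem, and we use Bernstein polynomials as is usual there [NP05].

**Lemma 5.3.** *Let $1\le k\le d$ be integers, $T(m)=\Pr[\mathrm{Bin}(d,m^2)<k]$ and $\Lambda=\sqrt{d/(18k)}$. Some $(8d+4)$-rule has $P(m)=\Lambda\, m\,T(m)$.*

*Proof.* Let $q=8d+4$, and regard $T$ and $P(z)=\Lambda zT(z)$ as complex polynomials. Put $\Gamma=(|1+z|+|1-z|)/2$ and $t=|z|/\Gamma^2$. Then $|z|^2+|1-z^2|=2\Gamma^2-1\le\Gamma^4$.

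From $T(z)=\sum_{j<k}\binom djz^{2j}(1-z^2)^{d-j}$ we obtain two bounds:
$$|T(z)|\le\Gamma^{4d},\qquad |T(z)|\le2^k\big(|z|^2/2+|1-z^2|\big)^d\le2^ke^{-dt^2/2}\,\Gamma^{4d}.$$
Use the first when $t\le\sqrt{2k/d}$. Use the second for larger $t$, where $te^{-dt^2/2}$ is decreasing. In both cases,
$$|P(z)|\le\Lambda\sqrt{2k/d}\;\Gamma^{4d+2}=\tfrac13\Gamma^{q/2}.\tag{6}$$

Expand $P$ in the Bernstein basis:
$$P(z)=\sum_{j=0}^qh_j\binom qj\Big(\frac{1+z}2\Big)^j\Big(\frac{1-z}2\Big)^{q-j}.$$
As $P$ is odd, $h_{q-j}=-h_j$. It suffices to show $|h_j|\le1$, for then the rule can guess with mean $h_j$ when $j$ coins are positive. For $j\in\{0,q\}$, this is (6) at $z=\pm1$.

Otherwise, let $p=j/q$, $\sigma^2=qp(1-p)$ and $D=1-p+pe^{i\omega}$. When $D\ne0$, choose $z$ with $(1+z)/2=pe^{i\omega}/D$, so that $\Gamma=1/|D|$. As a function of $\omega$, the $j$th Fourier coefficient of $D^qP(z)$ is $h_j\binom qjp^j(1-p)^{q-j}$. Using (6) and $|D|^2=1-4p(1-p)\sin^2(\omega/2)$, and with $\pi$ denoting the constant for the rest of this proof,
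$$|h_j|\binom qjp^j(1-p)^{q-j}\le\frac1{6\pi}\int_{-\pi}^{\pi}|D|^{q/2}d\omega\le\frac1{6\pi}\int_{\mathbb R}e^{-\sigma^2\omega^2/\pi^2}d\omega=\frac{\sqrt\pi}{6\sigma}.$$
The standard Stirling bound $\binom qjp^j(1-p)^{q-j}\ge1/(\sqrt8\,\sigma)$ now gives $|h_j|\le\sqrt{8\pi}/6<1$. ∎

*Proof of the upper bound in Theorem 2.2.* Since $2\delta\ge1/10$, Lemmas 3.1 and 5.2 give density $2\delta$ with $\lceil200\theta^2\ln(1/\theta)/\gamma^2\rceil$ gates. This proves the claim if $R\le2$ or $\theta\ge1/4$.

In the remaining case, replace $R$ by $\min(R,1/(2\theta))$. This can only raise the density, and it changes the claimed bound by at most a factor of two. So we may assume $R\ge2$ and $\rho\ge1/2$. Set
$$k=\Big\lceil\frac{\ln(1/\theta)}{\ln R}\Big\rceil,\qquad d=\Big\lceil\frac{300k\theta^2}{\gamma^2}\Big\rceil,\qquad q=8d+4.$$

Suppose that $\mathsf{low}_\rho(\pi)>\gamma$ and $\mathsf{err}_q(\pi)\ge\delta$. The lowest $2\delta$ mass consists of the lowest $\rho$ mass and a further $(R-1)\theta$ mass on margins at least $\phi$. Thus $2\delta\,\mathsf{low}_{2\delta}(\pi)\ge(R-1)\theta\phi$, and Lemma 5.2 gives
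$$\phi^2\le\frac{k\ln R}{4d(R-1)^2}\le\frac k{edR}.$$
The last step uses $eR\ln R\le4(R-1)^2$ for $R\ge2$.

Now take the rule of Lemma 5.3. For $0\le m\le\phi$, we have $\Lambda m\le1$ and
$$1-T(m)\le(edm^2/k)^k\le R^{-k}\le\theta.$$
For $m\le0$, we have $P(m)\ge\Lambda m$. Hence $P(m)\ge\Lambda m-\theta$ on the lowest $\rho$ mass, and $P(m)\ge0$ on the rest. Since $\Lambda\ge4\theta/\gamma$,
$$\mathbf E\,P(m)>\Lambda\rho\gamma-\theta\ge\theta.$$
The rule has error below $\delta$, a contradiction. Lemma 3.1 completes the proof. ∎

## 6 Approaching the Ceiling

We now prove Theorem 2.3. Here $\rho=2\delta/(1-\gamma+\eta)$, with $\gamma\le1/100$ and $\eta\le\gamma/4$. The final sentence of the theorem follows from the lower bound by monotonicity, letting $\eta\to0$.

*Proof of the upper bound.* Let $\mathsf{low}_\rho(\pi)>\gamma$, and set
$$q=\Big\lceil\frac{8\ln(e/\rho)}{\gamma\eta}\Big\rceil,\qquad\lambda=\frac{q\gamma}4,\qquad\tau=\frac{\gamma(1-\phi)}2+\frac{\ln(1/\rho)}\lambda,\qquad u=\phi-\tau.$$
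Then $\tau+1/\lambda\le(\gamma(1-\phi)+\eta)/2<\gamma$, so $0<u\le\phi$. The number $\gamma(1-u)+\eta u$ is at least $\gamma(1-\phi)$ and at least $\eta$. Therefore
$$\tau+1/\lambda\le\gamma(1-u)+\eta u.\tag{7}$$

Applying $e^x\le1+x+x^2$, valid for $|x|\le1$, to each coin gives $\mathbf E_\phi e^{\lambda(\phi-Z)}\le e^{\lambda\gamma(1-\phi)/2}$. Hence
$$\mathbf E_\phi(u-Z)_+\le\frac1\lambda\mathbf E_\phi e^{\lambda(u-Z)}\le\frac\rho\lambda.$$
A monotone coupling of the coins then gives $\mathbf E_m(u-Z)_+\le\rho/\lambda+(\phi-m)_+$ for all $m$. By (1) and (7), the rule $\operatorname{clip}(Z/u)$ has error less than
$$\frac\rho{2u}\Big(u-\gamma+\tau+\frac1\lambda\Big)\le\frac\rho2(1-\gamma+\eta)=\delta.$$
Apply Lemma 3.1. ∎

*Proof of the lower bound.* Set
$$a=\frac{2\eta}\gamma\le\frac12,\qquad m_1=1-a,\qquad\Delta=20\eta\le\frac a{10},\qquad\beta=\frac\rho2(1-\gamma+2\eta).$$
Note that $(1+\eta)\delta\le\beta\le1.01\delta$ and $\beta\le\rho/2$. Let $\pi$ have mass $\beta$ at $-m_1$, mass $\beta/4$ at $m_1-\Delta$, and the rest at $m_1+\Delta$. Then
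$$\mathsf{low}_\rho(\pi)=m_1(\gamma-2\eta)+\Delta\Big(1-\frac{3\beta}{2\rho}\Big)\ge\gamma-4\eta+\frac\Delta4>\gamma.$$

We show that the two positive atoms hide the negative one. Take a soft rule of budget $q=\ln(1/\delta)/(4000\gamma\eta)$. Define $u_i$ by (2) at $m=m_1$, and put $L_\pm=\prod_i(1\pm\Delta u_i)$ and $H=(1-h)/2\in[0,1]$. Since $\psi(-m_1)=1-\psi(m_1)$, the error of the rule equals
$$\beta+\mathbf E_{m_1}\Big[H\cdot\Big(\frac\beta4L_-+\Big(1-\frac{5\beta}4\Big)L_+-\beta\Big)\Big].\tag{8}$$

Write $z_i=v_ib_i$. Since $\mathbf E_{m_1}e^{z_i}\le1+2\mathbf Ev_i^2$, the event
$$\sum_iz_i\le S_0:=2q+\ln(2/\eta)$$
has probability at least $1-\eta/2$. We claim that on this event, the factor multiplying $H$ in (8) is nonnegative.

We have $z_i-u_i=m_1z_iu_i\ge0$ and $1+m_1z_i\ge a$. It follows that $u_i^2\le2(z_i-u_i)/a$ and $|\Delta u_i|\le1/10$. Put
$$Y=-\Delta\sum_iu_i,\qquad x=\frac{2\Delta}a=20\gamma\le\frac15,\qquad\kappa=x\Delta S_0\le\frac15\ln\frac1\delta+0.07.$$
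On the event, $\Delta^2\sum_iu_i^2\le xY+\kappa$. Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/10$, we get
$$\ln L_-\ge(1-x)Y-\kappa,\qquad\ln L_+\ge-(1+x)Y-\kappa.$$
If $L_-\ge4$, the claim holds. Otherwise $(1+x)Y<\frac32(\ln4+\kappa)$, so
$$L_+\ge\frac18e^{-5\kappa/2}\ge\frac{\sqrt\delta}{10}\ge1.4\delta.$$
Then $(1-5\beta/4)L_+\ge\beta$, and the claim holds again.

Outside the event, the factor is at least $-\beta$. Thus $\mathsf{serr}_q(\pi)\ge\beta(1-\eta/2)>\delta$, and Lemma 3.2 applies. ∎

## 7 From Coins to Oracle Gates and Circuits

It remains to prove Lemma 3.2. Fix $N$ with $2N^{-1/2}<\rho(\mathsf{low}_\rho(\pi)-\gamma)$. In the coin game, $\mathbf E|\frac1N\sum_{i\le N}y\xi_i-m|\le N^{-1/2}$. So every $[0,1]$-valued variable $\mu$ of mean $\rho$ satisfies
$$\max_{i\le N}\mathbf E[\mu\,y\,\xi_i]\ge\rho\,\mathsf{low}_\rho(\pi)-N^{-1/2}>\gamma\rho+N^{-1/2}.\tag{9}$$
Both constructions make each coin easy to compute, so that (9) rules out a hardcore measure.

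### 7.1 Oracle Gates

*Proof of Lemma 3.2, Part 1.* Let $\mathcal D$ be uniform on $\{0,1\}^n$, with $n\to\infty$. For each $x$, independently draw a row $(y,m,\xi_1,\dots,\xi_N)$ from the coin game. Set $g(x)=y$ and $c_i(x)=\xi_i$, and let $\mathcal C=\{\pm1,\pm c_1,\dots,\pm c_N\}$. The empirical distribution of the rows converges to their finitely supported law. By the slack in (9), with probability $1-o(1)$ no measure of density $\rho$ is $\epsilon$-hardcore.

For hardness, we use a high-moment argument in the style of [IK10]. Write $\mathsf{err}_q(\pi)=\delta+2\zeta$, and fix a circuit with at most $q$ oracle gates. Run it on $\ell=\lfloor\zeta2^n/(q+1)\rfloor$ independent uniform inputs. After each run, reveal the row of its input and all rows that it queried.

The next input has an unrevealed row with probability at least $1-\zeta$. In that case, the circuit sees at most $q$ coins of this row, and everything else it sees is independent of the row. Conditioned on the past, it is therefore correct with probability at most $1-\delta-\zeta$.

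So the accuracy $A$ of the circuit satisfies $\mathbf E[A^\ell]\le(1-\delta-\zeta)^\ell$. By Markov's inequality,
$$\Pr[A>1-\delta]\le(1-\zeta)^\ell=e^{-\Omega(2^n)}.$$
There are $e^{o(2^n)}$ oracle circuits of size $2^{n/2}$. By a union bound, $g$ is $\delta$-hard for $\mathcal C_{2^{n/2},q}$ with probability $1-o(1)$. ∎

### 7.2 Boolean Circuits

As in [BHKT24], we hide each coin behind its own random function. To preserve the error, we use the conditioning argument known as pinning or correlation rounding [Mon08, RT12].

*Proof of Lemma 3.2, Part 2.* Let $s\to\infty$ with the other parameters fixed. Let $n$ be the largest integer such that every function of $n+1$ bits has a circuit of size $s$. The worst-case circuit size on $n$ bits is $\Theta(2^n/n)$ by the Shannon–Lupanov theorem [Lup58], so $2^n=\Theta(s\log s)$.

**The construction.** A *key* $F$ consists of functions $F_0:\{0,1\}^{2n}\to\{\pm1\}$ and $F_1,\dots,F_N:\{0,1\}^n\to\{\pm1\}$. Play the coin game, set $\xi_0=y$, and draw independent uniform addresses $z_i$ from the domains of the $F_i$. The input is
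$$x=\big(z_i,\ \xi_iF_i(z_i)\big)_{i=0}^N,$$
and the target is $g(x)=y$. For a fixed key, $y$ is determined by $x$, and each of $\xi_1,\dots,\xi_N$ is computed from $x$ in size $s$. By (9), no measure of density $\rho$ is $\epsilon$-hardcore for size $s$.

Suppose, for a contradiction, that for every key some circuit of size $c_0qs$ has error below $\delta$. If $c_0$ is a small absolute constant and $s$ is large, there are at most $\exp(q2^n/10)$ such circuits. So a single circuit $C$ works for a set of keys of relative size at least $\exp(-q2^n/10)$. Let $F$ be uniform in this set.

Write $K_i=F_i(z_i)$. Let $W_t$ consist of $t$ further independent address tuples, together with the values of $F$ at them. Put $v_i=\mathbf E[K_i\mid z_i,W_t]$. All entropies below are in nats.

**The budget is small.** Given $W_t$, the entropy of $F$ falls short of that of a uniform key by at most $q2^n/10+t(N+1)$. A sign of mean $v$ has entropy at most $\ln2-v^2/2$. By subadditivity over the entries of $F$, for $t<n$ and large $s$,
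$$\mathbf E\Big[2^nv_0^2+\sum_{i=1}^Nv_i^2\Big]\le\frac q5+\frac{2t(N+1)}{2^n}\le\frac q4.\tag{10}$$

**The key bits are nearly independent.** Let
$$\Phi_t=\sum_iH(K_i\mid z_i,W_t)\in[0,N+1],\qquad D_t=\Phi_t-H(K\mid z,W_t).$$
Then $D_t$ is the expected KL divergence of the law of $K$, given $(z,W_t)$, from the product of its marginals. By the chain rule,
$$H(K\mid z,W_t)=\sum_iH\big(K_i\mid z_i,(z_j,K_j)_{j<i},W_t\big)\ge\Phi_{t+1}.$$
The inequality holds because, jointly with $(F,z_i,W_t)$, the pairs $(z_j,K_j)_{j<i}$ are distributed like part of the $(t+1)$st sample. Hence $D_t\le\Phi_t-\Phi_{t+1}$, and some $t<n$ has $D_t\le(N+1)/n$.

**The circuit is a soft rule.** Fix this $t$. By Markov's inequality, we can condition on a value of $W_t$ for which the expectation in (10) is at most $q$ and the expected divergence is at most $2(N+1)/n$. The key still lies in the chosen set, so $C$ still has error below $\delta$. Each $v_i$ is now a function of $z_i$ alone, so the $v_i$ are independent. Also $\mathbf Ev_0^2=o(1)$.

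By Pinsker's inequality, we change the law of $(z,K)$ by $o(1)$ in total variation if we make the $K_i$ independent given $z$, with $K_0$ uniform and $K_i$ of mean $v_i$ for $i\ge1$. The pair $(z,K)$ is independent of the coin game.

After this change, $yK_0$ is an independent uniform sign. The other signs $\xi_iK_i$ are conditionally independent with means $ymv_i$. Thus $C$ is a soft rule of budget $q$ with error at most $\delta+o(1)$. For large $s$, this contradicts $\mathsf{serr}_q(\pi)>\delta$. ∎

**Remark 7.1.** The label $y$ is uniform in this construction. Take $R=1$ in Theorem 2.2, and consider the laws of $x$ given $y=1$ and given $y=-1$. They are $\theta$-indistinguishable for circuits of size $\Omega(s\,\theta^2\log(2/\theta)/\epsilon^2)$. Yet after conditioning each on any event of probability $1-\theta$, some circuit of size $s$ distinguishes them with advantage above $2\epsilon$. So the lower bound also applies to the hardcore lemma for indistinguishability of Maurer and Tessaro [MT10].

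## 8 Conclusion and Future Work

The finding of [CGKR25] that optimal density comes at no extra cost holds exactly for mildly hard functions. It fails by a logarithmic factor for very hard ones, and any further gain in density is governed by Theorem 2.3.

Two questions remain open. The first is to find the largest constant that can replace $1/20$ in Theorem 2.1, which Theorem 2.2 shows is below $1/2$. The second is whether our circuit lower bounds hold under the uniform distribution, and for $s$ polynomial in the other parameters.
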